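# ClaimQ: Monotone Learning with Small Swap Regret in Quasi-Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An online policy is *monotone* if raising an arm's reward in one round never lowers the probability that this arm is selected later. Monotonicity is needed when the arms are strategic agents, but the standard reduction from swap regret to external regret violates it. The best known guarantee for a monotone policy reaches average swap regret $\varepsilon$ only after a number of rounds exponential in $1/\varepsilon$, even with three arms. We show that this exponential cost is unnecessary. For every fixed number $k$ of arms, we give a monotone policy, ClaimQ, that needs only $\exp(O_k(\log^4(1/\varepsilon)\log\log(1/\varepsilon)))$ rounds. Its swap regret is $T\exp(-(\log T)^{1/4-o(1)})$, compared with the previous $O(T\log\log T/\log T)$. The result holds with both full-information and bandit feedback. The policy computes no fixed point. Each arm claims probability mass using queues driven by its own advantages, and a circulation inequality shows that some arm can afford its claim.

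## 1 Introduction

The arms of an online learning problem are often people or firms who want to be selected. If a better performance today can reduce an agent's chance of being selected tomorrow, the learner is paying that agent to underperform. Monotone policies exclude this. For external regret with full information the requirement costs nothing, since exponential weights is monotone. Many applications, however, need small *swap regret*: on the rounds assigned to any one arm, no other arm should have done much better.

**Examples:** (1) A principal repeatedly hires one of several fund managers. Monotonicity encourages effort. Small swap regret keeps each manager's account against the outside option nearly non-negative, which allows contracts with limited liability (Collina et al., 2024). (2) In pay-per-click auctions, truthful payments exist only if the allocation is monotone in the bids (Babaioff et al., 2015). (3) Forecasters who are paid whenever they are consulted should not gain future selections by reporting worse forecasts (Komiyama et al., 2025).

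The two requirements conflict. Raising the reward of arm $i$ makes the learner play $i$ on additional rounds, and a third arm may beat $i$ on exactly those rounds. A swap-regret learner records this and plays $i$ less afterwards. Without monotonicity, $\mathrm{poly}(k,1/\varepsilon)$ rounds suffice for average swap regret $\varepsilon$. With it, the known bound is exponential in $1/\varepsilon$ for every $k\ge3$. This paper asks whether monotonicity forces that exponential dependence, and proves that it does not.

### 1.1 Related Works

Swap regret and its connection to correlated equilibria were developed by Foster and Vohra (1997), Hart and Mas-Colell (2000), and Blum and Mansour (2007). The standard policies play the stationary distribution of a Markov chain built from past regrets and attain $\mathrm{poly}(k)\sqrt T$. Dagan et al. (2024) and Peng and Rubinstein (2024) instead average external-regret learners over a tree of time scales. This method, called TreeSwap, needs $(\log k/\varepsilon^2)^{O(1/\varepsilon)}$ rounds.

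The closest work is that of Collina et al. (2024). They showed that the Blum–Mansour policy is not monotone and that TreeSwap is. They also gave a reduction from bandit feedback to full information that preserves monotonicity. For fixed $k\ge3$, the resulting full-information bound of $O(T\log\log T/\log T)$ is the best that we know of for a monotone policy. For $k=2$, swap regret is controlled by external regret, so exponential weights suffices.

Monotone policies with small *external* regret have a longer history in auction design (Babaioff et al., 2014, 2015). Slivkins (2011) asked for the best rate under adversarial bandit feedback, and this question is taken up in a recent preprint (arXiv:2612.32604). External regret bounds do not control swap regret when $k\ge3$.

Our construction borrows several ideas. The tree of time scales comes from TreeSwap. The fact that a bounded sequence looks stationary at a random scale underlies selective prediction (Drucker, 2013; Qiao and Valiant, 2019). Growing a tiny initial stake out of its own gains appears in Kapralov and Panigrahy (2011). Stationary distributions enter our analysis, although the policy never computes one.

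### 1.2 Our contributions

1. For every fixed $k$, we give a deterministic monotone policy with swap regret $T\exp(-(\log T)^{1/4-o(1)})$ (Theorem 1). This is $o(T/\log^A T)$ for every constant $A$.
2. We reduce monotone swap regret to a problem that each arm solves separately. It suffices for the arms to claim a constant fraction of the probability mass safely (Proposition 1).
3. We construct such claims. The main ingredients are an accounting scheme built entirely from monotone statistics (Proposition 3) and an inequality for circulations (Lemma 2).
4. We obtain a bound of the same form with bandit feedback, with high probability against adaptive adversaries (Theorem 2).

We do not obtain a polynomial rate $T^{1-c}$. Our constants are of size $\exp(k^{O(k^2)})$, so the improvement concerns the dependence on $T$ for fixed $k$.

## 2 Problem formulation

There are $k\ge2$ arms. In round $t$, the policy chooses a distribution $p_t$ on $[k]$ and an adversary chooses $r_t\in[0,1]^k$. With full information, the policy then observes $r_t$. With bandit feedback, it draws an arm $I_t$ and observes only $r_{t,I_t}$.

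**Monotonicity.** A policy is *monotone* if, for all $i$ and all $s<t$, the probability of selecting arm $i$ in round $t$ is nondecreasing in $r_{s,i}$ when all other rewards are held fixed. This is the notion used by Collina et al. (2024).

**Performance metric.** The swap regret is
$$
\mathrm{Swap}_T=\sum_{i=1}^k\max_{j\in[k]}\sum_{t=1}^T p_{t,i}\,(r_{t,j}-r_{t,i}).
$$
With bandit feedback, we replace $p_{t,i}$ by $\mathbb 1[I_t=i]$.

**Notation.** We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. The notation $O_k(\cdot)$ hides factors that depend only on $k$.

We will arrange the rounds, in order, as the leaves of a tree in which nodes of equal depth have equally many children. A *block of level $\ell$* is the set of rounds below a node of depth $\ell$. For a sequence $f$, let $\langle f\rangle_I$ be its average over the block $I$. Without a subscript, the average is over all rounds. Let $f^{(\ell)}_t$ be the average of $f$ over the level-$\ell$ block containing $t$.

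## 3 ClaimQ policy with full-information feedback

**Claim rules.** The *advantage* of arm $i$ is $z_t[i]=(r_{t,i}-r_{t,j})_{j\ne i}\in[-1,1]^{k-1}$. A *claim rule of length $H$* is a sequence of functions $x_t(z_1,\dots,z_{t-1})\in[0,1]$ for $t\le H$. We call it

- *increasing* if every $x_t$ is nondecreasing in every coordinate of its input;
- *$\varepsilon$-safe* if $\langle x\,z_j\rangle\ge-\varepsilon$ for every input sequence $z$ and every coordinate $j$;
- *$\gamma$-covering* if $\frac1k\sum_i\langle x(z[i])\rangle\ge\gamma$ for every reward sequence.

**From claims to a policy.** Take an $H$-ary tree of depth $b^*$. For each $b\le b^*$ and each block of level $b-1$, every arm runs a fresh copy of the claim rule on its average advantages over the $H$ children of that block. Let $u^b_{t,i}$ be $1/k$ times the claim of arm $i$ for the child containing $t$. Mass that is unclaimed at one level passes to the next:
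$$
p^{b^*}_{t,i}=\frac1k,\qquad p^{b-1}_{t,i}=u^b_{t,i}+\Big(1-\sum_j u^b_{t,j}\Big)p^b_{t,i},\qquad p_t=p^0_t. \tag{1}
$$
ClaimQ is policy (1) with the claim rule constructed below.

An arm cannot simply stop claiming when its balance against an opponent turns negative, because that balance is not monotone in $z$. Our rule tracks two other quantities. Its *income* counts only positive advantages on selected rounds, so it increases with $z$. Its *shortfall* counts negative advantages on all rounds, so it decreases with $z$. The rule earns income against one opponent at a time, tolerates small losses to the opponents that come later, and repays them in their turn.

**Parameters.** The following constants depend only on $k$:
$$
\delta_1=(5k)^{-3},\qquad \delta_{s+1}=\delta_1(\delta_1\cdots\delta_s)^{3k+3},
$$
$$
\omega=\delta_1\cdots\delta_{k^2},\qquad \alpha=\omega^{3k+4},\qquad K=\lceil20k/\alpha\rceil .
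$$
A *plan* is an ordering of the $k-1$ coordinates of $z$, together with numbers $\kappa_1<\dots<\kappa_{k-1}$ chosen from $\{\delta_1,\dots,\delta_{k^2}\}$. Let $\mathcal P$ be the set of plans. Given a plan, we number the coordinates in its order. By construction,
$$
\kappa_a\le\delta_1\Big(\prod_{b>a}\kappa_b\Big)^{3k+3}. \tag{2}
$$

For an integer $L\ge3$, put $\varepsilon=2^{-L}$ and
$$
S=3kL,\qquad M=S\big(1+\lceil24k/\alpha\rceil\big),\qquad N=2kLM,\qquad n=(2K/\varepsilon^2)^2,
$$
$$
G=18k^2(L+1),\qquad F=\big\lceil36\cdot2^kk^4N\ln(2/\alpha)\big\rceil .
$$
The claim rule uses its own tree. This tree has $FG$ upper levels with branching $N$, followed by $KG$ lower levels with branching $n$. Since $N$ and $F$ are $O_k(L^2)$, its number of leaves $H$ satisfies
$$
\log H=FG\log N+KG\log n=O_k(L^3\log L). \tag{3}
$$

**Queues and selectors.** Fix $g\in[G]$, which picks a group of $K$ lower levels. For $0\le h\le K$, write $z^h=z^{(FG+(g-1)K+h)}$, and call the blocks of that level *$h$-blocks*. We call the $K$-blocks *atoms*.

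A *selector* has a target coordinate $a$ and slopes $\sigma_j\in[0,1/\varepsilon]$ for $j>a$. Put $\sigma_a=0$ and
$$
y^h_j=z^h_j+\sigma_j(z^h_a)^+\qquad(j\ge a).
$$
For each $h\in[K]$ and $j\ge a$, a queue $Q^h_j$ starts at zero in every $(h-1)$-block. It is constant on each $h$-block, and after that block it follows the Lindley (1952) recursion with a finite buffer:
$$
Q^h_j\leftarrow\min\Big\{1,\ \Big(Q^h_j+\frac{\varepsilon}{2\sqrt n}\,y^h_j\Big)^+\Big\}. \tag{4}
$$
The selector outputs
$$
\phi=\frac1K\sum_{h=1}^K\phi^h,\qquad \phi^h=\prod_{j\ge a}Q^h_j .
$$
On a block $I$ of level at most $FG$, the *income* and the *shortfalls* are
$$
m(I)=\varepsilon+\frac1K\sum_{h=1}^K\big\langle\phi^h(z^h_a)^+\big\rangle_I,\qquad D_j(I)=\big\langle(z^K_j)^-\big\rangle_I .
$$

**The claim rule.** A *claimant* is specified by a plan, a group $g\in[G]$, and a level $s\in\{0,\dots,FG-1\}$. Its *windows* are the blocks of level $s$. The $N$ children of a window are its *phases*. A *cycle* consists of $k$ consecutive phases and a *stage* consists of $M$ consecutive cycles, so each window has $2L$ stages. The claimant runs Algorithm 1 afresh in every window. The claim rule is the uniform average of all claimants.

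---

**Algorithm 1: One claimant in one window**

Initialize $A_j=8$ and $B_j=\varepsilon$ for all $j\in[k-1]$. In stage $v=0,\dots,2L-1$, use the stake $w_v=\min(1,2^v\varepsilon)$. In each cycle:

1. Call the cycle *live* if $B_j\le A_j$ for all $j$. Set $\theta_1=\omega$.
2. For $a=1,\dots,k$, let $I^a$ be the $a$-th phase of the cycle.
   - If $a<k$, let $\phi$ be the selector with target $a$ and slopes $\sigma_j=\kappa_a^2A_j/B_a$ for $j>a$. If $a=k$, let $\phi\equiv1$.
   - The phase is *halted* once, for some $j$, the sum of $(z^K_{t,j})^-$ over the rounds $t$ in its completed atoms exceeds $2A_j|I^a|$.
   - Claim $x_t=w_v\theta_a\phi_t$ if the cycle is live and the phase is not halted. Otherwise claim $0$.
   - If $a<k$, then at the end of the phase set $m_a=m(I^a)$ and
   $$\theta_{a+1}=\theta_a\min\{\kappa_am_a/B_a,\ 1/\kappa_a\}.$$
3. For every $j$, put $\bar D_j=\max_aD_j(I^a)$ and update
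$$A_j\leftarrow\min\{A_j,\ m_j/\kappa_j^{3k+1}\},\qquad B_j\leftarrow\max\{B_j,\ \bar D_j\}.$$

---

Selectors, incomes and shortfalls are computed even when the claim is zero. We always have $\varepsilon\le A_j\le8$ and $\varepsilon\le B_j\le1$, so the slopes are at most $1/\varepsilon$. Also $\theta_a\le\omega/\prod_{b<a}\kappa_b\le1$. Hence every claim lies in $[0,1]$. Claims are constant on atoms and depend only on earlier rounds.

### 3.1 Analysis

**Theorem 1.** *For every $k\ge2$ there are constants $C_k,c_k>0$ such that, for every $T\ge16$, ClaimQ with suitable parameters is monotone and satisfies*
$$
\mathrm{Swap}_T\le R_T:=C_k\,T\exp\!\Big(-c_k\Big(\frac{\log T}{\log\log T}\Big)^{1/4}\Big)
$$
*on every reward sequence.*

We prove the theorem through four propositions. The first analyzes policy (1). The other three verify the properties of the claim rule.

**Proposition 1.** *Suppose that the claim rule is increasing, $\varepsilon$-safe and $\gamma$-covering. Then policy (1) is monotone, and over $T=H^{b^*}$ rounds,*
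$$\mathrm{Swap}_T\le\big(\varepsilon/\gamma+(1-\gamma)^{b^*}\big)T.$$

*Proof.* Since $\sum_ju^b_{t,j}\le1$, every $p^b_t$ is a distribution. The right side of the recursion in (1) is therefore nondecreasing in $u^b_{t,i}$ and $p^b_{t,i}$, and nonincreasing in $u^b_{t,j}$ for $j\ne i$. Raising a reward of arm $i$ weakly raises $z[i]$ and weakly lowers every other $z[j]$. Monotonicity follows by backward induction on $b$.

Let $U^b=\prod_{b'\le b}(1-\sum_ju^{b'}_j)$ be the mass left after level $b$. Then
$$p_i=\sum_{b=1}^{b^*}U^{b-1}u^b_i+U^{b^*}/k .$$
The sequence $U^{b-1}$ is constant on each block of level $b-1$. Applying coverage in each such block gives $\langle U^b\rangle\le(1-\gamma)^b$. Applying safety in each such block gives
$$\big\langle U^{b-1}u^b_i(r_j-r_i)\big\rangle\le(1-\gamma)^{b-1}\varepsilon/k .$$
Thus $\langle p_i(r_j-r_i)\rangle\le(\varepsilon/\gamma+(1-\gamma)^{b^*})/k$ for all $i,j$. Summing over $i$ proves the bound. ∎

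**Proposition 2.** *The claim rule is increasing.*

*Proof.* Each $y^h_j$ is nondecreasing in $z$ and in the slopes. By (4), the same holds for the queues, the selector and the income. The shortfalls are nonincreasing in $z$.

Now raise $z$. Suppose that at the start of a cycle every $A_j$ has weakly increased and every $B_j$ has weakly decreased. Then the slopes, selectors, incomes and multipliers $\theta_a$ weakly increase. A live cycle stays live, and no phase halts earlier. Hence all claims in the cycle weakly increase. Step 3 passes the assumption on to the next cycle, and the result follows by induction. ∎

The next lemma says that a selector acts almost as if it saw the advantages in advance. Its errors are bounded by the shortfalls alone, however large the positive advantages are. The proof is in Appendix A.

**Lemma 1.** *Fix a selector and a block $I$ of level at most $FG$. Write $m=m(I)$ and $D_j=D_j(I)$. For $j\ge a$, let $e_j=(D_j+\sigma_jD_a+\varepsilon)/K$.*

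*(a) For every $j$, $\langle\phi z_j\rangle_I\ge-D_j$.*

*(b) We have $\langle\phi z_a\rangle_I\ge m-\varepsilon-e_a$, and $\langle\phi z_j\rangle_I\ge-\sigma_jm-e_j$ for $j>a$.*

*(c) Suppose that $\sigma_j>0$ for all $j>a$, and let $\mathcal C=\{y:y_a\ge0,\ y_j\ge-\sigma_jy_a/2\ \text{for all } j>a\}$. Then*
$$
m\ge\varepsilon+\frac1K\sum_{h=1}^K\big\langle z^h_a\,\mathbb 1[z^h\in\mathcal C]\big\rangle_I-e_a-\sum_{j>a}\frac{2e_j}{\sigma_j}.
$$

**Proposition 3.** *The claim rule is $\varepsilon$-safe.*

*Proof.* It suffices to consider one claimant, one window and one coordinate $j$. For a cycle in stage $v$, define its balance per unit stake by
$$X=w_v^{-1}\sum_{a=1}^k\langle xz_j\rangle_{I^a}.$$
Below, $A$ and $B$ denote values at the start of the cycle. Call the cycle *calm* if
$$\bar D_b\le2B_b\quad\text{and}\quad m_b\ge\tfrac12\kappa_b^{3k+1}A_b\qquad\text{for all }b.$$
A cycle that is not calm more than doubles some $B_b$ or more than halves some $A_b$. A window therefore contains at most $(k-1)(2L+3)\le S$ such cycles.

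**1. Arbitrary cycles.** A cycle that is not live has $X=0$. An atom is at most a $1/n$ fraction of a phase. Hence the halting rule limits the loss in each phase to $2A_j+1/n\le3A_j$, and
$$X\ge-3kA_j. \tag{5}$$

**2. Live, calm cycles.** Here $\bar D_b\le2A_b$ for all $b$, so no phase halts. The error $e_j$ of Lemma 1 is at most $5A_j/K$ in each phase $a\le j$. For every $b$,
$$
m_b\ge\kappa_b^{3k+3}A_b,\qquad \kappa_b^{3k+3}\le\theta_{b+1}/\theta_b\le1/\kappa_b. \tag{6}
$$
In particular, $\theta_jm_j\ge\alpha A_j$. We compare the contribution of each phase to $X$ with $\theta_jm_j$.

*Phase $j$.* By Lemma 1(b), it contributes at least $\theta_jm_j-\varepsilon-5A_j/K$.

*Phases $a<j$.* By Lemma 1(a) and (b), the loss is at most $5A_j/K$ plus
$$
\theta_a\min\{\kappa_a^2A_jm_a/B_a,\ 2A_j\}\le2\kappa_a\theta_{a+1}A_j .
$$
By (6) and (2),
$$\theta_jm_j\ge\theta_{a+1}A_j\prod_{b>a}\kappa_b^{3k+3}\ge\theta_{a+1}A_j\kappa_a/\delta_1 .$$
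The loss is thus at most $2\delta_1\theta_jm_j+5A_j/K$.

*Phases $a>j$.* The loss is at most $\theta_a\bar D_j\le2\theta_aB_j$. By (6), the definition of $\theta_{j+1}$, and (2),
$$
2\theta_aB_j\le\frac{2\theta_{j+1}B_j}{\prod_{b>j}\kappa_b}\le\frac{2\kappa_j\theta_jm_j}{\prod_{b>j}\kappa_b}\le2\delta_1\theta_jm_j .
$$

Adding the phases and using $2k\delta_1\le1/2$ and $5k/K\le\alpha/4$, we obtain
$$X\ge\tfrac\alpha4A_j-\varepsilon. \tag{7}$$

**3. Each stage pays for the next.** Within a window, the $A_b$ never increase and the $B_b$ never decrease. The live cycles therefore form an initial segment.

Suppose that stage $v\ge1$ contains a live cycle, and let $A^*$ be the value of $A_j$ at the start of this stage. By (5), its non-calm cycles contribute at least $-3kSw_vA^*\ge-6kSw_{v-1}A^*$ to the stake-weighted sum of balances.

Stage $v-1$ is entirely live. It contains at least $M-S\ge24kS/\alpha$ calm cycles, each with $A_j\ge A^*$. Their terms $\frac\alpha4A_j$ in (7) contribute at least $6kSw_{v-1}A^*$, which covers the loss.

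Two losses remain. The non-calm cycles of stage $0$ cost at most $24kS\varepsilon\le M\varepsilon$. The terms $-\varepsilon$ in (7) cost at most $2LM\varepsilon$. Dividing by the number of phases, $N=2kLM$, shows that the average of $xz_j$ over the window is at least $-\varepsilon$. ∎

For coverage, we need an arm that can earn income against *every* set of remaining opponents while losing little to any member of that set. Given a random vector $\mu\in[0,1]^k$ and positive numbers $d_{ij}$, define, for $a\in J\subseteq[k]\setminus\{i\}$,
$$
W(i,J,a,\kappa)=\varepsilon+\mathbb E\Big[(\mu_i-\mu_a)^+\,\mathbb 1\Big[\frac{\mu_i-\mu_j}{d_{ij}}\ge-\frac{\kappa^2}2\cdot\frac{\mu_i-\mu_a}{d_{ia}}\ \text{ for all } j\in J\Big]\Big].
$$

**Lemma 2.** *Suppose that $\varepsilon+\mathbb E|\mu_i-\mu_j|\ge d_{ij}/4$ for all $i\ne j$, and let $0<\kappa\le\delta_1$. Then there is an arm $i$ such that every nonempty $J\subseteq[k]\setminus\{i\}$ contains an arm $a$ with*
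$$W(i,J,a,\kappa)\ge13\kappa^{3k+1}d_{ia}.$$

The proof is in Appendix B.

**Proposition 4.** *The claim rule is $\gamma$-covering with $\gamma=\alpha/(4k^2|\mathcal P|)$.*

*Proof.* Fix the rewards. For a block $I$ of level at most $FG$ and $0\le g\le G$, let
$$V^g_{ij}(I)=\varepsilon+\big\langle\,|(r_i-r_j)^{(FG+gK)}|\,\big\rangle_I\in[\varepsilon,1+\varepsilon].$$
By Jensen's inequality, this is nondecreasing in $g$.

Choose a round $t$, a level $s\in\{0,\dots,FG-1\}$ and a group $g\in[G]$ independently and uniformly. Let $I$ be the level-$s$ block containing $t$. Let $I_0$ be its ancestor at level $s_0=F\lfloor s/F\rfloor$, and set $d_{ij}=V^g_{ij}(I_0)$.

For a block $I'\subseteq I_0$ of level at most $FG$, let $W_{I'}$ be the function $W$ for these $d_{ij}$ and for $\mu=r_\tau^{(FG+(g-1)K+h)}$, where $\tau\in I'$ and $h\in[K]$ are uniform. We consider the following *statistics* of $I'$, with $\kappa$ ranging over $\{\delta_1,\dots,\delta_{k^2}\}$:
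$$V^g_{ij}(I')+d_{ij}\qquad\text{and}\qquad W_{I'}(i,J,a,\kappa)+\kappa^{3k+1}d_{ia}.$$
There are at most $2^kk^4$ of them. Call $I$ *good* for $g$ if:

- (G1) $d_{ij}/2\le V^g_{ij}(I)\le2d_{ij}$ for all $i\neq j$;
- (G2) $V^{g-1}_{ij}(I)\ge V^g_{ij}(I)/2$ for all $i\neq j$;
- (G3) on every child of $I$, every statistic is within a factor of $2$ of its value on $I$.

**1. The window is good with probability at least $1/2$.** The function $y-1-\ln y$ is non-negative, and it exceeds $1/6$ outside $[1/2,2]$. Hence every positive martingale $Y$ satisfies, for $\ell\le\ell'$,
$$
\mathbb P\big(Y_{\ell'}/Y_\ell\notin[\tfrac12,2]\big)\le6\,\big(\mathbb E\ln Y_\ell-\mathbb E\ln Y_{\ell'}\big). \tag{8}
$$
In particular, $\mathbb E\ln Y_\ell$ is nonincreasing. The averages of a fixed sequence over the nested blocks containing a uniformly random round form a martingale.

For (G1), fix $g,i,j$ and apply (8) to $V^g_{ij}$. The failure probability at level $s$ is at most six times the drop of the expected logarithm between levels $s_0$ and $s_0+F$. These $G$ drops sum to at most $\ln(2/\varepsilon)\le L+1$. A union bound over the pairs gives failure probability at most $3k^2(L+1)/G=1/6$.

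For (G2), fix $I$. Each $V^g_{ij}(I)$ more than doubles at most $L+1$ times as $g$ increases. The failure probability is at most $k^2(L+1)/(2G)\le1/6$.

For (G3), condition on $g$ and $I_0$. Each statistic is at most $2d$ on $I_0$ and at least $\alpha d$ on every block, where $d$ is the relevant $d_{ij}$ or $d_{ia}$. We average (8) over the $F$ possible values of $s$. A given statistic then deviates on a uniformly random child of $I$ with probability at most $6\ln(2/\alpha)/F$. The probability that it deviates on some child is at most $N$ times larger. A union bound over the statistics gives failure probability at most $1/6$.

**2. Choosing an arm and a plan.** Let $I$ be good. By Jensen's inequality, (G1) and (G2), the random vector $\mu$ associated with $I$ satisfies
$$\varepsilon+\mathbb E|\mu_i-\mu_j|\ge V^{g-1}_{ij}(I)\ge d_{ij}/4.$$
Apply Lemma 2 with each of $\delta_1,\dots,\delta_{k^2}$. Some arm $i$ is returned for at least $k-1$ of these values, say $\kappa_1<\dots<\kappa_{k-1}$.

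Order the opponents of $i$ greedily. The $a$-th opponent is the one that Lemma 2 supplies for $\kappa_a$ when $J$ is the set of opponents not yet ordered. This defines a plan. Number the opponents accordingly, and write $d_j$ for $d_{ij}$. By (G1) and (G3), every phase $I'$ of $I$ satisfies
$$
D_j(I')+\varepsilon\le5d_j,\qquad W_{I'}\big(i,\{a,\dots,k-1\},a,\kappa_a\big)\ge6\kappa_a^{3k+1}d_a \tag{9}
$$
for all $j$ and $a$.

**3. This claimant stays live.** We show by induction on the cycles that $B_j\le5d_j\le A_j$ for all $j$. This holds initially, and (9) preserves the bound on $B_j$.

Under the induction hypothesis, the slopes in phase $a$ are at least $\sigma^0_j=\kappa_a^2d_j/d_a$. Income is nondecreasing in the slopes, so we may bound $m_a$ by applying Lemma 1(c) with the slopes $\sigma^0$. For these slopes, $\mathcal C$ is the cone that defines $W_{I'}$, and (9) gives $e_j\le10d_j/K$. Therefore
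$$
m_a\ge6\kappa_a^{3k+1}d_a-\frac{20k\,d_a}{\kappa_a^2K}\ge5\kappa_a^{3k+1}d_a .
$$
This preserves $A_a\ge5d_a$ and completes the induction.

It follows that every cycle is live and no phase halts. Also $m_a\ge\kappa_a^{3k+1}B_a$ for all $a$, so $\theta_k\ge\alpha$. The claim is thus at least $\alpha$ throughout the last phase of each cycle in the last $L$ stages. Its average over $I$ is at least $\alpha/(2k)$.

Averaging over $(t,s,g)$, the $|\mathcal P|$ plans and the $k$ arms proves the proposition. ∎

*Proof of Theorem 1.* Take $b^*=\lceil L/\gamma\rceil$ and $T_L=H^{b^*}$. By Propositions 1–4, the policy is monotone and has swap regret at most $(2\varepsilon/\gamma)T_L$ over $T_L$ rounds. Since $\gamma$ depends only on $k$, (3) gives $\log T_L\le C'L^4\log L$ for some $C'=C'(k)\ge1$.

Given $T$, set
$$L=\Big\lfloor\Big(\frac{\log T}{2C'\log\log T}\Big)^{1/4}\Big\rfloor .$$
If $L<3$, then $T$ is bounded in terms of $k$, and uniform play satisfies the bound for a large enough $C_k$. Otherwise $T_L\le\sqrt T$, and we restart the policy every $T_L$ rounds. Restarts at fixed times preserve monotonicity, and swap regret is subadditive over the runs. The last, incomplete run costs at most $\sqrt T$. Hence $\mathrm{Swap}_T\le2^{1-L}T/\gamma+\sqrt T$, which has the stated form. ∎

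**Remarks.** The recursion for $\delta_s$ gives $\log(1/\alpha)=k^{O(k^2)}$, which accounts for the size of the constants. For fixed $k$, the policy maintains $\mathrm{poly}(L)$ queues and counters, so each round takes $\mathrm{polylog}(T)$ arithmetic operations. Theorem 1 holds on every sequence, so it also holds against adaptive adversaries.

## 4 ClaimQ policy with bandit feedback

We use the reduction of Collina et al. (2024), which separates exploration from exploitation. Let $\xi=\min\{1,\sqrt{R_T/T}\}$, and let $p_t$ be the distribution proposed by the full-information policy. In each round, independently:

- With probability $\xi$, play a uniformly random arm $I_t$. Pass to the full-information policy the vector $\hat r_t$ that equals $r_{t,I_t}$ in coordinate $I_t$ and is zero elsewhere.
- Otherwise, play $I_t\sim p_t$ and pass $\hat r_t=0$.

### 4.1 Analysis

**Theorem 2.** *This policy is monotone, even conditionally on the exploration rounds and the arms explored in them. There are constants $C'_k,c'_k>0$ such that, against any adaptive adversary, with probability at least $1-1/T$,*
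$$
\mathrm{Swap}_T\le C'_k\,T\exp\!\Big(-c'_k\Big(\frac{\log T}{\log\log T}\Big)^{1/4}\Big).
$$

*Proof.* Fix the exploration choices. Raising $r_{s,i}$ weakly raises $\hat r_{s,i}$ and changes no other entry of $\hat r$. Monotonicity follows from Theorem 1.

If $\xi=1$, then $T\le R_T$ and the regret bound is trivial. Otherwise, for a pair $i,j$, let
$$
Z_t=\mathbb 1[I_t=i]\,(r_{t,j}-r_{t,i})-\frac{k(1-\xi)}{\xi}\,p_{t,i}\,(\hat r_{t,j}-\hat r_{t,i}).
$$
Given the past and $r_t$, we have $\mathbb E\hat r_t=(\xi/k)r_t$ and $\mathbb P(I_t=i)=(1-\xi)p_{t,i}+\xi/k$. So $Z_t$ has conditional mean at most $\xi/k$, and $|Z_t|\le2k/\xi$.

Apply the Azuma–Hoeffding inequality to each of the $k^2$ pairs, and apply Theorem 1 to the sequence $\hat r$. With probability at least $1-1/T$,
$$
\mathrm{Swap}_T\le\frac k\xi R_T+\xi T+\frac{3k^2}\xi\sqrt{T\ln(k^2T)} .
$$
Since $\sqrt{T\ln(k^2T)}=O_k(R_T)$, the right side is $O_k(\sqrt{TR_T})$. ∎

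## 5 Conclusion and open problems

For every fixed number of arms, monotone policies can reach average swap regret $\varepsilon$ in a number of rounds that is quasi-polynomial in $1/\varepsilon$, under either kind of feedback. The exponential dependence in the earlier bound is therefore not forced by monotonicity. It remains open whether a monotone policy can attain $O(\sqrt T)$ swap regret, or even $O(T^{1-c})$, for $k\ge3$. We know of no lower bound beyond those for unrestricted policies. It would also be useful to find an increasing, safe claim rule whose coverage is inverse polynomial in $k$.

## References

- M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015.
- M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.
- A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 2007.
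- N. Collina, V. Gupta, and A. Roth. Repeated contracting with multiple non-myopic agents: Policy regret and limited liability. arXiv:2402.17108, 2024.
- Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.
- D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 1997.
- S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
- M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.
- J. Komiyama, N. Mehta, and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
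- D. Lindley. The theory of queues with a single server. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1952.
- Optimal ex-post monotone allocation in adversarial multi-armed bandits. Preprint, arXiv:2612.32604, 2026.
- B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.
- A. Slivkins. Monotone multi-armed bandit allocations. *COLT*, 2011.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Proof of Lemma 1

We use the standard bound for projected gradient ascent on $[0,1]$ with a fixed step $\lambda$ (Zinkevich, 2003): for any inputs $y_1,\dots,y_n$, the iterates satisfy
$$
\sum_\tau Q_\tau y_\tau\ge\Big(\sum_\tau y_\tau\Big)^+-\frac1{2\lambda}-\frac\lambda2\sum_\tau y_\tau^2 .
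$$
Recursion (4) is this method with $\lambda=\varepsilon/(2\sqrt n)$ and $|y_\tau|\le2/\varepsilon$. Its average regret is at most $2/(\varepsilon\sqrt n)=\varepsilon/K$.

Fix $j\ge a$ and drop this index from $y$ and $Q$. On an $(h-1)$-block $P$, Jensen's inequality gives $\langle y^h\rangle_P\ge y^{h-1}$. Hence
$$
\big\langle Q^h(y^h)^-+(1-Q^h)(y^h)^+\big\rangle_P=\big\langle(y^h)^+-Q^hy^h\big\rangle_P\le\big\langle(y^h)^+-(y^{h-1})^+\big\rangle_P+\varepsilon/K .
$$
Average over $P\subseteq I$ and sum over $h$. The right side telescopes to $\varepsilon$ plus
$$
\big\langle(y^K)^+-(y^0)^+\big\rangle_I\le\big\langle(y^K)^-\big\rangle_I+\big\langle y^K-y^0\big\rangle_I\le D_j+\sigma_jD_a .
$$
The last step uses $(y^K)^-\le(z^K_j)^-$ and
$$\langle y^K-y^0\rangle_I=\sigma_j\big\langle(z^K_a)^+-(z^0_a)^+\big\rangle_I\le\sigma_j\big\langle(z^K_a)^+-z^0_a\big\rangle_I=\sigma_jD_a .$$
We have shown that
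$$
\frac1K\sum_{h=1}^K\big\langle Q^h_j(y^h_j)^-+(1-Q^h_j)(y^h_j)^+\big\rangle_I\le e_j. \tag{10}
$$

**(a)** The selector lies in $[0,1]$ and is constant on atoms. Thus $\langle\phi z_j\rangle_I=\langle\phi z^K_j\rangle_I\ge-D_j$.

**(b)** Since $\phi^h$ is constant on $h$-blocks, $\langle\phi^hz_j\rangle_I=\langle\phi^hz^h_j\rangle_I$. Since $\phi^h\le Q^h_j$ for $j\ge a$, we have pointwise
$$
\phi^hz^h_a\ge\phi^h(z^h_a)^+-Q^h_a(y^h_a)^-,\qquad \phi^hz^h_j\ge-\sigma_j\phi^h(z^h_a)^+-Q^h_j(y^h_j)^-\quad(j>a).
$$
Average these inequalities and apply (10).

**(c)** If $z^h\in\mathcal C$, then $z^h_a=(y^h_a)^+$, and $z^h_a\le2(y^h_j)^+/\sigma_j$ for $j>a$. Also $1-\phi^h\le\sum_{j\ge a}(1-Q^h_j)$. Therefore
$$
z^h_a\,\mathbb 1[z^h\in\mathcal C]-\phi^h(z^h_a)^+\le(1-Q^h_a)(y^h_a)^++\sum_{j>a}\frac2{\sigma_j}(1-Q^h_j)(y^h_j)^+ .
$$
Averaging and applying (10) completes the proof. ∎

## Appendix B: Proof of Lemma 2

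Suppose that the lemma fails. Then every arm $i$ has a nonempty set $J_i\subseteq[k]\setminus\{i\}$ such that
$$W(i,J_i,a,\kappa)<13\kappa^{3k+1}d_{ia}\qquad\text{for all }a\in J_i. \tag{11}$$

Let $\pi$ be a stationary distribution of the continuous-time Markov chain that moves from $i$ to each $j\in J_i$ at rate $1/d_{ij}$. Put $f_{ij}=\pi_i/d_{ij}$ for $j\in J_i$, and $f_{ij}=0$ otherwise. Then $f$ is a circulation: the flow into any set of arms equals the flow out of it.

Fix a value of $\mu$, and define
$$P_i=\sum_jf_{ij}(\mu_i-\mu_j)^+,\qquad P'_i=\sum_jf_{ij}(\mu_i-\mu_j)^- .$$
Since $f$ is a circulation, $\sum_iP_i=\sum_iP'_i=\frac12\sum_{i,j}f_{ij}|\mu_i-\mu_j|$. Balancing the flow across the sets $\mathcal S_u=\{l:\mu_l>u\}$ also gives
$$
P'_i=\int_{\mu_i}^\infty\sum_{j\in\mathcal S_u}f_{ij}\,du\le\int_{\mu_i}^\infty\sum_{l\in\mathcal S_u,\ j\notin\mathcal S_u}f_{lj}\,du\le\sum_{l:\ \mu_l>\mu_i}P_l. \tag{12}
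$$

Assume that $\sum_lP_l>0$, and put $\Lambda=2k/\kappa^2$. List the arms in decreasing order of $\mu$. Let $i$ be the last arm in this list for which $P_i$ is at least $\Lambda$ times the sum of $P_l$ over its predecessors. The first arm qualifies, so $i$ exists.

The partial sum of the $P_l$ up to and including $i$ is at most $(1+1/\Lambda)P_i$. Each later arm multiplies the partial sum by at most $1+\Lambda\le\kappa^{-3}$. Together with (12), this gives
$$P_i\ge\kappa^{3k}\sum_lP_l>0,\qquad P'_i\le P_i/\Lambda .$$
In particular, $\pi_i>0$.

Let $a\in J_i$ maximize $(\mu_i-\mu_a)/d_{ia}$, and call the maximum $\beta$. Then $\beta\ge P_i/(k\pi_i)\ge P_i/k$. For every $j\in J_i$,
$$
\frac{(\mu_i-\mu_j)^-}{d_{ij}}\le\frac{P'_i}{\pi_i}\le\frac{k\beta}\Lambda=\frac{\kappa^2}2\,\beta .
$$
Thus $\mu$ satisfies the condition in the definition of $W(i,J_i,a,\kappa)$, and
$$\frac{\mu_i-\mu_a}{d_{ia}}\ge\frac{\kappa^{3k}}{2k}\sum_{l,j}f_{lj}|\mu_l-\mu_j| .$$

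The pair $(i,a)$ depends on $\mu$, but $f$ does not. We sum over all pairs, take expectations, and include the terms $\varepsilon$. Values of $\mu$ with $\sum_lP_l=0$ contribute nothing to the right side of the last display. This yields
$$
\sum_i\sum_{a\in J_i}\frac{W(i,J_i,a,\kappa)}{d_{ia}}\ge\frac{\kappa^{3k}}{2k}\sum_i\pi_i\sum_{j\in J_i}\frac{\varepsilon+\mathbb E|\mu_i-\mu_j|}{d_{ij}}\ge\frac{\kappa^{3k}}{8k}.
$$
By (11), the left side is less than $13k^2\kappa^{3k+1}$. Hence $\kappa>1/(104k^3)$, which contradicts $\kappa\le\delta_1=1/(125k^3)$. ∎
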